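# Randomized Group Construction for Decentralized Aggregation: The Trade-off between Attempts and Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized aggregation can be organized by a sequence of partitions of $n$ users into groups of size $s$ in which no two users meet twice. Jeon, Ferdous, Rahman and Walid call the length of this sequence the gap. They build the sequence with a randomized greedy algorithm, which they evaluate by experiment. We determine what this algorithm achieves. As stated, it stops after order $\sqrt n$ partitions, and we find the limit law. If a stuck partition may be restarted, the algorithm reaches a fraction $1-\varepsilon$ of the upper bound $(n-1)/(s-1)$. For large $n$ and small $\varepsilon$, this takes $n\exp((\kappa_s+o(1))\varepsilon^{-s/2})$ attempts, with an explicit constant $\kappa_s$. The main step is a universality theorem: in a dense pseudorandom graph, random greedy clique packing covers every vertex with a probability that converges to a positive function of the density alone.

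## I. Introduction

Sites that train a shared model without a central server must decide who exchanges messages with whom. The protocol of Jeon et al. [1] divides the sites into small groups in every iteration and keeps any two sites from meeting again for as long as possible. It therefore needs many partitions with no repeated pair. Their number is the *gap*. A user meets $s-1$ new users in each partition, so the gap is at most $(n-1)/(s-1)$.

Algorithm 2 of [1] builds one partition at a time. It repeatedly picks a random group of unassigned users who have not yet met. Every site can run it from a common seed, but no bound on the resulting gap is proved in [1].

Existing analyses do not supply one. A greedy scheduler that finds a next partition whenever one exists is guaranteed about a $1/s$ fraction of the upper bound, and no more in the worst case [2]. Random greedy packing is known to cover almost all vertices [3], [4]. A partition, however, must cover every user, so the outcome depends on the last few users and on the bias that all earlier choices have put on them.

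In this work, we ask: *how large a gap does the algorithm produce, and how much do restarts help?* Our contributions are the following, for every fixed $s\ge2$.

- We find the limit law of the gap when each partition may be attempted $R$ times, for fixed $R$. Its order is $n^{R/(R+1)}$. For the algorithm of [1] with triples, the gap exceeds $x\sqrt n$ with limiting probability $e^{-5x^2}$ (Theorem III.2).

- We prove that one attempt on a pseudorandom graph of density $p$ succeeds with probability $\psi_s(p)+o(1)$, where $\psi_s(p)>0$ does not depend on the graph (Theorem IV.4).

- We show that $\ln\psi_s(p)\sim-\kappa_sp^{-s/2}$ as $p\to0$ (Theorem V.2), where
$$\kappa_s=(s-1)\left(\frac{\pi\,(s!)^{1/s}}{s^2\sin(\pi/s)}\right)^{s/(s-1)}.$$
For example, $\kappa_2=\pi^2/8$ and $\kappa_3\approx1.254$.

- We derive the trade-off between attempts and gap (Theorem VI.3). In particular, the gap is $o(n)$ exactly when $R=o(\ln n)$, and it is asymptotically optimal exactly when $R/\ln n\to\infty$.

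## II. Group Construction with Restarts

We begin with notation. The number $n$ and the set sizes $j,\ell,m,M$ are multiples of $s$, and sums and products over $j$ run over such multiples. A *clique* has $s$ vertices unless another size is stated. We write $k(N)$ for the number of cliques in a vertex set $N$, and "w.h.p." for "with probability tending to 1".

**Definition II.1 (Attempt).** An attempt on a graph $G$ with $n$ vertices starts from $N_n=V(G)$. Given $N_j$, it chooses a uniformly random clique $Q_j\subseteq N_j$ and sets $N_{j-s}=N_j\setminus Q_j$. It *succeeds* if it reaches the empty set and *fails* if it runs out of cliques earlier. Its success probability is $\phi(G)$.

**Algorithm 1: Group construction with $R$ attempts per partition**

1. Set $G_0=K_n$ and $t=0$.
2. Make independent attempts on $G_t$ until one succeeds or $R$ have failed.
3. If all have failed, stop with gap $T_R=t$.
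4. Otherwise delete the edges inside the groups of the successful attempt to obtain $G_{t+1}$, increase $t$, and go to step 2.

Sampling $s$-sets until a clique appears gives a uniform clique. So $T_1$ is the number of partitions produced by Algorithm 2 of [1] when it is run until it is stuck.

We couple all values of $R$ by running the algorithm with $R=\infty$. Then $T_R$ is nondecreasing in $R$. Given the graphs $G_t$, the numbers of attempts are independent geometric variables with parameters $\phi(G_t)$. Hence
$$\Pr(T_R\ge t)=\mathbb E\prod_{i<t}\bigl(1-(1-\phi(G_i))^R\bigr).\tag{1}$$

We will use the following observation twice. Let $S\subseteq N_j$ have $h\le j/(2s)$ elements. Suppose $Q_j$ meets $S$ with $1+O(\eta)$ times the probability that a uniform $s$-subset of $N_j$ does. The latter probability is at most $sh/j\le1/2$, so
$$\Pr(S\subseteq N_{j-s}\mid N_j)=\frac{\binom{j-s}h}{\binom jh}\bigl(1+O(h\eta/j)\bigr).\tag{2}$$
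From size $n$ down to size $j$, the main factors multiply to $\binom jh/\binom nh\le(j/n)^h$.

## III. The Gap with a Bounded Number of Attempts

We first compute how often an attempt fails while few pairs have been used.

**Lemma III.1.** *Suppose the complement of $G$ is $\delta(n-1)$-regular, where $0<\delta\le(\ln n)^{-3}$. Then, uniformly as $n\to\infty$,*
$$1-\phi(G)=\Bigl(\tfrac12(s-1)(2s-1)+o(1)\Bigr)\delta .$$

*Proof.* Fix a large $m$ and put $\eta_j=\sqrt\delta+j^{-1/2}$. Call $N_j$ *tame* if none of its vertices has more than $\eta_jj$ non-neighbors in it.

In a tame set, only an $O(\eta_j)$ fraction of the $s$-sets through any given vertex are not cliques. So (2) holds with $\eta=\eta_j$. For large $n$ we have $\sum_{m\le j\le n}\eta_j/j=O(m^{-1/2})$. Thus, for $j\ge m$ and $|S|=h\le j/(2s)$,
$$\Pr(S\subseteq N_j\text{ and all earlier sets are tame})\le(2j/n)^h.\tag{3}$$

If $N_j$ is the first set that is not tame, it contains a vertex and $d=\lfloor\eta_jj\rfloor+1$ of its non-neighbors. By (3), this has probability at most
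$$n\binom{\delta(n-1)}d\Bigl(\frac{2j}n\Bigr)^{d+1}\le2j\Bigl(\frac{2e\delta j}d\Bigr)^d\le2j\,(2e\sqrt\delta)^{\sqrt j}.$$
The sum over $j\ge m$ is $O(\delta^2)$. Applying (3) with $h=3,4$ shows that $N_m$ contains two non-edges with probability $O_m(\delta^2)$.

By (2) with $h=2$, a step from a tame set multiplies the expected density of non-edges by $1+O(\eta_j/j)$. Therefore $N_m$ contains exactly one non-edge with probability
$$\bigl(1+O(m^{-1/2})\bigr)\binom m2\delta+O_m(\delta^2).$$

In that case the attempt fails exactly when both ends of the non-edge survive to $N_s$. The probability of this is
$$\prod_{2s\le j\le m}\frac{\binom{j-2}s}{\binom js-\binom{j-2}{s-2}}
=\frac{\binom s2}{\binom m2}\prod_{i=2}^{m/s}\frac{i(si-1)}{(i-1)(si+s-1)}
=\frac{\binom s2}{\binom m2}\cdot\frac{(2s-1)m}{s(m+s-1)}.$$
We multiply the last two displays, let $n\to\infty$, and then let $m\to\infty$. ∎

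**Theorem III.2.** *Let $\beta=(s-1)^2(2s-1)/2$. For fixed $R\ge1$ and $x>0$,*
$$\Pr\bigl(T_R\ge x\,n^{R/(R+1)}\bigr)\longrightarrow\exp\Bigl(-\frac{\beta^Rx^{R+1}}{R+1}\Bigr).$$

*Proof.* The complement of $G_i$ is $(s-1)i$-regular. Lemma III.1 gives $1-\phi(G_i)=(\beta+o(1))i/n$, uniformly for $i=O(n^{R/(R+1)})$. Substituting this in (1) proves the claim. ∎

## IV. One Attempt on a Pseudorandom Graph

To reach a gap of order $n$, attempts must succeed after a constant fraction of the pairs have been used. Let $A$ be the adjacency matrix of $G$, let $J$ be the all-ones matrix, and put
$$W=A-pJ,\qquad q=p^{\binom s2}.$$

**Definition IV.1 (Pseudorandom).** The graph $G$ is $(p,c)$-pseudorandom if the operator norm satisfies $\|W\|\le n^{1-c}$ and every degree is within $n^{1-c}$ of $pn$.

In this section $c>0$ is fixed, and $p\ge p_0$ for a fixed $p_0>0$.

### A. Pseudorandomness down to Constant Size

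For a set $N$ of size $j$, let $\lambda=\lambda(N)=\|W[N]\|/j$. The diagonal of $W$ gives $\lambda\ge p/j$. For a function $f$, let $\bar f$ and $|f|_2$ be its mean and root mean square on $N$. The next lemma is the standard counting argument for quasirandom graphs [5].

**Lemma IV.1.** *Suppose $\lambda$ is sufficiently small. The following hold, with constants depending only on $s$ and $p_0$.*

*(a) We have $k(N)=(q+O(\lambda))\binom js$. A uniformly random ordered clique $(u_1,\dots,u_s)$ in $N$ satisfies*
$$\mathbb E\prod_if_i(u_i)=\prod_i\bar f_i+O\Bigl(\lambda\prod_i|f_i|_2\Bigr).$$

*(b) For $r\le s$, a subset of $N$ of density $d$ contains $(d^rp^{\binom r2}+O(\lambda))\binom jr$ cliques of size $r$.*

*(c) Removing a uniformly random clique changes $\bar f$ by an amount with mean $O(\lambda|f|_2/j)$ and second moment $O(|f|_2^2/j^2)$. The change is always $O(\max|f|/j)$.*

*Proof.* Take $u_1,\dots,u_r$ independent and uniform in $N$, and consider
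$$\mathbb E\prod_if_i(u_i)\prod_{i<l}A(u_i,u_l).$$
Replace the factors $A(u_i,u_l)$ by $p$, one at a time. With the other variables fixed, each error is a bilinear form in $W[N]$, so it is at most $\lambda\prod_i|f_i|_2$ after averaging. This proves (a) and (b).

The change in (c) equals $-(j-s)^{-1}\sum_i(f(u_i)-\bar f)$. Its mean follows from (a). Its second moment follows because a random ordered clique has density at most $2/q$ with respect to independent sampling. ∎

Put $a=\min(c/5,1/25)$ and $Z(N)=\operatorname{tr}(W[N]^4)/|N|^4$, so that $\lambda^4\le Z\le\lambda^2$. We use three terms.

- A vertex of $G$ is *typical* for $N_j$ if its neighborhood has density within $j^{-a}$ of $p$ in $N_j$.
- The set $N_j$ is *good* if $Z(N_j)\le j^{-8a}$ and all its vertices are typical for it.
- The event $\mathcal G_m$ says that the attempt reaches size $m$ and that all $N_j$ with $j\ge m$ are good.

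**Lemma IV.2.** *Let $G$ be $(p,c)$-pseudorandom. The following hold uniformly in $n\ge m$.*

*(a) The event $\mathcal G_m$ has probability $1-O(e^{-m^{1/4}})$. The same bound holds if a prescribed vertex of $G$ must also be typical for all $N_j$ with $j\ge m$.*

*(b) For fixed $h$ and sufficiently large $m$, every $h$-set $S$ satisfies $\Pr(\mathcal G_m,\ S\subseteq N_m)\le2(m/n)^h$.*

*Proof.* We may assume $m$ is large. Stop the attempt at the first set that is not good.

In a good set, $\lambda\le j^{-2a}$. By Lemma IV.1, each vertex is removed with probability $(s/j)(1+O(j^{-a}))$, and each pair with probability $O(j^{-2})$. Hence (2) holds with $\eta=O_h(j^{-a})$, which proves (b).

Counting closed walks of length four gives
$$\operatorname{tr}(W[N_{j-s}]^4)=\operatorname{tr}(W[N_j]^4)-4\sum_{v\in Q_j}(W[N_j]^4)_{vv}+O(j^2).$$
The diagonal entries here lie in $[0,j^3]$. So $Z$ changes by $O(1/j)$, and its expected change is $O(Zj^{-1-a}+j^{-2})=O(j^{-1-9a})$. By Lemma IV.1(c), a neighborhood density changes by $O(1/j)$, with expected change $O(j^{-1-2a})$.

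Fix $j\ge m$ and cut the range from $n$ down to $j$ at the sizes $2j,4j,\dots$. Consider the stretch that ends at size $\ell$. By Azuma's inequality, the martingale part of any one of these quantities moves by more than $\ell^{-1/3}$ in this stretch with probability at most $2e^{-\Omega(\ell^{1/3})}$. We apply this to $Z$, to the prescribed vertex, and to the at most $2\ell$ vertices present when the stretch begins. Summed over all stretches and all $j\ge m$, the exceptional probability is $O(e^{-m^{1/4}})$.

Outside this event,
$$Z(N_j)\le n^{-2c}+O(j^{-9a}+j^{-1/3})\le j^{-8a}.$$
Likewise, every relevant neighborhood density is within $n^{-c}+O(j^{-2a}+j^{-1/3})\le j^{-a}$ of $p$. So no $N_j$ with $j\ge m$ is the first set that is not good. ∎

### B. The Graph on the Last Vertices

Lemma IV.2 does not determine the law of $G[N_m]$. We obtain it by a switching argument, in the tradition of [6], that exchanges a late vertex with an early one.

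Take a sequence of $(p_n,c)$-pseudorandom graphs with $p_n\to p\in(0,1]$. Fix a large $m$ and condition on reaching size $m$, an event of probability at least $1/2$. List the vertices as $v_1,\dots,v_n$, uniformly subject to $N_j=\{v_1,\dots,v_j\}$ for all $j\ge m$.

Along a subsequence, the law of the graph on the first $M$ positions converges for every $M$. Let $H$ be any such limit. It is a random graph on $\{1,2,\dots\}$, and its law is invariant under permutations of $\{1,\dots,m\}$. Let $k_j^+$ and $k_j^-$ count the cliques of $H$ in $\{1,\dots,j\}$ when the edge $12$ is set to be present and absent, respectively.

**Lemma IV.3.** *If $p<1$, the conditional odds that $12$ is an edge, given the rest of $H$, are almost surely positive and equal to*
$$\frac p{1-p}\prod_{j>m}\frac{k_j^-}{k_j^+}.\tag{4}$$
*If $p=1$, then $12$ is almost surely an edge.*

*Proof.* Call a position $i$ a *candidate* if $v_i\in Q_j$ for some $j>n/2$ and $v_1$ is adjacent to all of $Q_j-v_i$. Choose a candidate $i$ uniformly and put $v_0=v_i$.

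*Step 1: the edges of $v_0$ are asymptotically independent.* Fix a vertex $u$ and a vertex set $X$. Count the $v\in X$ that lie in some $Q_j$, $j>n/2$, with $u$ adjacent to all of $Q_j-v$.

In this range $\lambda(N_j)\le2n^{-c}$. By Lemma IV.1(c) and Azuma's inequality, the densities of $X$ and of the neighborhood of $u$ change by $o(1)$. Lemma IV.1(a) and a second use of Azuma's inequality show that the count is $\frac12p^{s-1}|X|+o(n)$. The failure probability is $e^{-n^{\Omega(1)}}$.

Fix $M$. We take a union bound over all $u$ and all sets $X$ defined by an adjacency pattern to at most $M$ vertices. W.h.p., there are $(1+o(1))p^{s-1}n/2$ candidates, whichever vertex is put in position 1. Moreover, given the list, the adjacency pattern of $v_0$ on $N_M$ has asymptotically the same law as that of a uniform vertex.

For all but $o(n^M)$ sets of size $M$, that law is within $o(1)$ of $M$ independent Bernoulli($p$) variables. To see this, compute the mean and mean square of each pattern frequency over random $M$-tuples, by the replacement argument of Lemma IV.1. The set $N_M$ is exceptional with probability $o(1)$. This follows from Lemma IV.2 with $h=M$, applied at an arbitrarily large constant size.

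Thus $H$ extends to a limit graph $H^*$ on $\{0,1,2,\dots\}$ in which the edges at $0$ are independent Bernoulli($p$) variables, independent of $H$.

*Step 2: exchanging $v_0$ and $v_1$.* The probability of a pair (list, $i$) is proportional to $\prod_{j>m}k(N_j)^{-1}$ divided by the number of candidates. Exchanging $v_1$ and $v_i$ is an involution $\sigma$ on the pairs of positive probability. It multiplies their probability by a factor $L^{(n)}$, and w.h.p.
$$L^{(n)}=(1+o(1))\prod_{m<j<i}\frac{k(N_j)}{k(N_j-v_1+v_0)}.$$
Let $L_M$ be the part of this product with $j\le M$.

The vertex $v_0$ is uniform among $\Omega(n)$ vertices. So Lemma IV.2(a) shows that, with probability $1-O(e^{-M^{1/4}})-o(1)$, the event $\mathcal G_M$ holds and $v_0$ is typical for all $N_j$ with $j\ge M$. By Lemma IV.1, each factor with $j>M$ is then $1+O(j^{-1-a})$. In particular,
$$L^{(n)}=\bigl(1+O(M^{-a})+o(1)\bigr)L_M .$$

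It follows that $L_M(H^*)$ converges in probability to some $L\in(0,\infty)$, and that $L^{(n)}$ converges in law to $L$ jointly with the graph. The variables $L^{(n)}$ are uniformly integrable, because the involution gives
$$\mathbb E[L^{(n)};L^{(n)}>b]=\Pr(L^{(n)}<1/b).$$
We may therefore pass to the limit in $\mathbb E[f\circ\sigma]=\mathbb E[fL^{(n)}]$ for every function $f$ of finitely many edges. So exchanging the vertices $0$ and $1$ changes the law of $H^*$ by the density $L$.

*Step 3: toggling an edge.* If $p=1$, vertex $0$ is almost surely adjacent to every other vertex. By Step 2, so is vertex $1$.

If $p<1$, let $\theta$ toggle the edge $02$. By Step 1, its density is $p/(1-p)$ where $02$ is absent. The map $\sigma\theta\sigma$ toggles $12$. Where $12$ is absent, its density is
$$L(H^*)\cdot\frac p{1-p}\cdot L(\theta\sigma H^*).$$
The map $\theta$ changes no clique count in $\{1,\dots,j\}$. Hence the denominators in $L_M(H^*)$ cancel the numerators in $L_M(\theta\sigma H^*)$. Letting $M\to\infty$ leaves (4), which does not involve vertex $0$. ∎

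### C. Proof of Convergence

**Theorem IV.4.** *There is a continuous function $\psi_s:(0,1]\to(0,1]$, with $\psi_s(1)=1$, such that $\phi(G)\to\psi_s(p)$ along every sequence of $(p_n,c)$-pseudorandom graphs with $n\to\infty$ and $p_n\to p>0$.*

*Proof.* Let $H_m$ be the subgraph of $H$ on $\{1,\dots,m\}$. If $p=1$, then $H_m$ is complete by Lemma IV.3, and $\phi(G)\to1$ by Lemma IV.2(a).

Now let $p<1$. We estimate (4) as $m\to\infty$, uniformly over the possible limits $H$. The bound on $\Pr(\mathcal G_m)$ passes to $H$.

The difference $k_j^+-k_j^-$ counts cliques of size $s-2$ in the common neighborhood of $1$ and $2$. On $\mathcal G_m$ we therefore have $\ln(k_j^+/k_j^-)=O(j^{-2})$ for all $j>m$.

In a good set, all but $o(j^2)$ pairs have a common neighborhood of density $p^2+o(1)$, by the mean-square calculation in Step 1. For these pairs, Lemma IV.1 gives
$$\ln\frac{k_j^+}{k_j^-}=\frac{(q/p+o(1))\binom j{s-2}}{q\binom js}=\frac{s(s-1)+o(1)}{pj^2}.$$
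When $j\le bm$ for a fixed $b$, symmetry shows that $12$ is such a pair with probability $1-o(1)$. The terms with $j>bm$ sum to $O(1/(bm))$. Hence $m\sum_{j>m}\ln(k_j^+/k_j^-)$ is bounded on $\mathcal G_m$ and tends to $(s-1)/p$ in probability.

Let $\pi_{12}$ be the conditional probability of the edge $12$ given the rest of $H$, and put
$$p^{(m)}=p-\frac{(s-1)(1-p)}m.$$
By (4) and the preceding estimate, $\mathbb E(\pi_{12}-p^{(m)})^2=o(m^{-2})$.

Relative entropy with respect to a product measure is at most the sum, over coordinates, of the expected relative entropies of one coordinate given all the others [7, Theorem 4.10]. The relative entropy of Bernoulli($x$) with respect to Bernoulli($y$) is at most $(x-y)^2/(y(1-y))$. Together with Jensen's inequality, these give
$$D_{\mathrm{KL}}\bigl(H_m\,\big\|\,G(m,p^{(m)})\bigr)\le\binom m2\frac{\mathbb E(\pi_{12}-p^{(m)})^2}{p^{(m)}(1-p^{(m)})}=o(1),$$
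where $G(m,p^{(m)})$ is the binomial random graph. By Pinsker's inequality, the two laws are within $o(1)$ in total variation.

After size $m$, the attempt is an attempt on $G[N_m]$. So every limit point of $\phi(G)$ differs from $\mathbb E\phi(G(m,p^{(m)}))$ by an amount that tends to $0$ as $m\to\infty$. The latter quantity does not depend on the sequence of graphs. Thus there is a single limit point $\psi_s(p)$, common to all sequences.

By Lemma IV.3, the support of $H_m$ is closed under toggling an edge. It therefore contains the complete graph, which gives $\psi_s(p)>0$.

Finally, $G(n,p)$ is w.h.p. $(p,1/4)$-pseudorandom. Given $p_i\to p$, we can thus choose $(p_i,1/4)$-pseudorandom graphs of growing order whose success probabilities are within $1/i$ of $\psi_s(p_i)$. These probabilities tend to $\psi_s(p)$, which proves continuity. ∎

By compactness, the convergence is uniform over all $(p,c)$-pseudorandom graphs with $p\ge p_0$. In particular,
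$$\psi_s(p)=\lim_{n\to\infty}\mathbb E\,\phi(G(n,p)).\tag{5}$$

## V. The Success Probability at Low Density

Equation (5) lets us work with independent edges. Let $E_s,E_{2s},\dots$ be independent exponential variables of mean 1, and put
$$\Sigma=\sum_jE_j\Big/\binom js.$$

**Lemma V.1.** *For $p<1$ we have $\psi_s(p)\le\Pr(\Sigma\le-\ln(1-q))<1$. For a constant $C=C(s)$ and all small $p$,*
$$\psi_s(p)\ge\tfrac12\Pr\bigl(\Sigma<(1-C\sqrt p)\,q\bigr).$$

*Proof.* Run an attempt on $G(n,p)$ in continuous time, choosing each available clique at rate 1. We observe only the chosen cliques and their times.

At time $\tau$, let $\tau_K$ be the time that an $s$-set $K$ has spent inside the remaining set. Let $1_K$ indicate that $K$ is a clique. Given the observations, the graph has the law of $G(n,p)$ with the chosen cliques planted, reweighted by $\exp(-\sum_K\tau_K1_K)$. We write $\mathbb E_0$ and $\Pr_0$ for the planted product law without this weight.

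An $s$-set $Q$ in the remaining set is therefore chosen at the observed rate
$$\frac{ye^{-\tau}}{1-y+ye^{-\tau}},\qquad y=q\,\frac{\mathbb E_0[g\mid1_Q=1]}{\mathbb E_0g},\qquad g=\exp\Bigl(-\sum_{K\ne Q}\tau_K1_K\Bigr).\tag{6}$$
We construct the observed process so that it leaves size $j$ when the total rate, integrated over its stay there, reaches $E_j$.

*Upper bound.* The function $g$ decreases when edges are added, so $y\le q$. With $y=q$, the rate in (6) integrates to $-\ln(1-q)$ over $[0,\infty)$. Success thus requires $\sum_{j\le n}E_j/\binom js\le-\ln(1-q)$. We let $n\to\infty$.

*Lower bound.* We use Harris's inequality [8], which says that decreasing functions of independent variables are nonnegatively correlated.

Following Boppana and Spencer [9], write $g=g_0g_1$, where $g_1$ collects the sets $K$ with $|K\cap Q|\ge2$. The factor $g_0$ does not depend on the edges of $Q$, and $g_0\ge g$. Harris's inequality gives $y\ge q\,\mathbb E_0[g_1\mid1_Q=1]\ge q(1-\Delta)$, where
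$$\Delta=\sum_{K\ne Q,\ |K\cap Q|\ge2}(1-e^{-\tau_K})\Pr{}_0(1_K=1\mid1_Q=1).$$
So the rate in (6) is at least $(1-\Delta)qe^{-\tau}$.

Let $\mathcal B$ be the event that $\sum_{j\ge\ell}E_j/\binom js\le B\ell^{1-s}$ for all $\ell$. By the strong law of large numbers, we can fix $B=B(s)$ with $\Pr(\mathcal B)\ge1/2$.

Assume $\mathcal B$, and suppose that all rates have been at least $\frac12qe^{-\tau}$ before the present time. Put $m_*=p^{-s/2}$, so that $m_*^{s-1}=1/q$. If $N_j$ is the latest set containing $K$, integrating the rates gives $\frac12q(1-e^{-\tau_K})\le Bj^{1-s}$. That is,
$$1-e^{-\tau_K}\le2B(m_*/j)^{s-1}.$$

Group the terms of $\Delta$ by the least integer $i\ge0$ with $j\le2^im_*$. In group $i$, the weights $1-e^{-\tau_K}$ are $O(2^{-i(s-1)})$, and all the sets $K$ lie among at most $2^im_*$ vertices.

Split $K$ into its intersection with $Q$, its nonempty intersections with chosen cliques, and single vertices. The number $r$ of parts satisfies $2\le r\le s-1$, and there are $O((2^im_*)^{r-1})$ sets $K$ with $r$ parts. No pair between different parts is planted. The number of such pairs is at least
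$$\binom s2-\binom{s-r+1}2=\frac{(r-1)(2s-r)}2.$$
Since
$$m_*^{r-1}p^{(r-1)(2s-r)/2}=p^{(r-1)(s-r)/2}\le\sqrt p,$$
group $i$ contributes $O(2^{-i}\sqrt p)$. Hence $\Delta\le C\sqrt p$.

The rates are right-continuous, so for small $p$ they never fall below $\frac12qe^{-\tau}$. On $\mathcal B$ they are therefore always at least $(1-C\sqrt p)qe^{-\tau}$. The attempt then succeeds whenever $\Sigma<(1-C\sqrt p)q$. This event and $\mathcal B$ are both decreasing in the $E_j$, and Harris's inequality completes the proof. ∎

**Theorem V.2.** *As $p\to0$, we have $\ln\psi_s(p)\sim-\kappa_sp^{-s/2}$.*

*Proof.* As $u\to\infty$,
$$-\ln\mathbb Ee^{-u\Sigma}=\sum_j\ln\Bigl(1+u\Big/\binom js\Bigr)\sim\frac{(s!\,u)^{1/s}}s\int_0^\infty\ln(1+y^{-s})\,dy=b\,u^{1/s},$$
where $b=\pi(s!)^{1/s}/(s\sin(\pi/s))$. De Bruijn's Tauberian theorem [10, Theorem 4.12.9] states that this is equivalent to
$$-\ln\Pr(\Sigma\le x)\sim(s-1)(b/s)^{s/(s-1)}x^{-1/(s-1)}\qquad(x\to0).$$
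The coefficient is $\kappa_s$. Both bounds in Lemma V.1 have $x\sim q$, and $q^{-1/(s-1)}=p^{-s/2}$. ∎

## VI. Trade-off: Number of Attempts vs. Gap

### A. The Unused Pairs Stay Pseudorandom

To apply Theorem IV.4 to Algorithm 1, we must control the graphs $G_t$. Each deleted partition is conditioned on success, and the positivity of $\psi_s$ lets us handle this bias.

**Lemma VI.1.** *For every $p_0>0$ there is $C=C(s,p_0)$ such that the following holds for each $c>0$ and all large $n$. Let $G$ be $pn$-regular with $p\ge p_0$ and $\|W\|\le\eta n$, where $n^{-1/3}\le\eta\le n^{-c}$. Let $F$ be the adjacency matrix of the partition produced by a successful attempt, and let $D=F-\frac{s-1}nJ$. Then*
$$\|\mathbb E[D\mid\text{success}]\|\le C\eta\ln(1/\eta).$$

*Proof.* The matrix $D$ is symmetric and annihilates constant vectors. So it suffices to consider a unit vector $x$ with sum zero. On success,
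$$x^{\mathsf T}Dx=\sum_j\xi_j,\qquad \xi_j=\sum_{u\ne v\in Q_j}x_ux_v.$$
We first work without conditioning on success. Put $\ell=s\lceil\eta n/s\rceil$. For $j\ge\ell$, let $z_j$ and $y_j$ be the mean and root mean square of $x$ on $N_j$. Set both to zero outside $\mathcal G_j$.

We have $y_j^2\le1/j$, and Lemma IV.2(b) gives $\mathbb Ey_j^2\le2/n$. On $\mathcal G_j$, Lemma IV.1 applies, and $\lambda(N_j)\le\eta n/j$. Summing the drifts and variances in part (c) of that lemma, starting from $z_n=0$, gives
$$\mathbb Ez_j^2=O\Bigl(\frac{\eta^2n}{j^2}+\frac1{nj}\Bigr).$$

On $\mathcal G_j$, the conditional mean of $\xi_j$ is $O(z_j^2+\eta ny_j^2/j)$, and its conditional second moment is $O(y_j^4)=O(j^{-2})$. Separating the martingale part yields
$$\mathbb E\Bigl|\sum_{j>\ell}1_{\mathcal G_j}\xi_j\Bigr|
=O\Bigl(\ell^{-1/2}+\sum_{\ell<j\le n}\Bigl(\frac{\eta^2n}{j^2}+\frac1{nj}+\frac\eta j\Bigr)\Bigr)=O\bigl(\eta\ln(1/\eta)\bigr).$$

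For the other terms we use $|\xi_j|\le s\sum_{v\in Q_j}x_v^2$. Their expected total is at most
$$s\ell\,\mathbb Ey_\ell^2+s\Pr(\text{not }\mathcal G_\ell)=O(\eta).$$
Finally we divide by $\phi(G)$, which is at least $\frac12\min_{[p_0,1]}\psi_s$ by Theorem IV.4. The exponent $c$ affects only how large $n$ must be. ∎

The graph $G_t$ is $p_tn$-regular, where $p_t=(n-1-(s-1)t)/n$.

**Lemma VI.2.** *For every $p_0>0$ there is $c>0$ such that, w.h.p., the algorithm with $R=\infty$ produces $G_t$ for every $t$ with $p_t\ge p_0$, and each of these graphs is $(p_t,c)$-pseudorandom.*

*Proof.* Let $W_t$ and $D_t$ be the matrices above for $G_t$. Then $\|W_0\|=1$, $W_{t+1}=W_t-D_t$ and $\|D_t\|\le s$.

With $C$ from Lemma VI.1, put $\eta(y)=n^{-e^{-Cy}/3}$ and $c=e^{-C}/3$. Then $\eta'=C\eta\ln(1/\eta)$, and $\eta'$ is increasing on $[0,1]$ for large $n$. Stop when $p_t<p_0$ or $\|W_t\|>n\eta(t/n)$. Before stopping, $\phi(G_t)>0$ by Theorem IV.4.

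We use the matrix Azuma inequality [11, Theorem 7.1]. It says that a sum of $t$ symmetric $n\times n$ martingale differences, each of norm at most $b$, has norm above $x$ with probability at most $2n\exp(-x^2/(8tb^2))$. So w.h.p. all partial sums of the centered matrices $D_t$ have norm at most $n^{0.6}$. Up to and including the stopping time,
$$\|W_t\|\le1+n^{0.6}+\sum_{i<t}\eta'(i/n)\le n\eta(t/n).$$
Thus the second stopping condition never occurs. ∎

### B. The Cost of a Nearly Optimal Gap

**Theorem VI.3.** *Fix $s\ge2$.*

*(a) Let $0<\varepsilon<1$, and let $U$ be the total number of attempts needed to reach gap $\lfloor(1-\varepsilon)n/(s-1)\rfloor$ when $R=\infty$. Then, in probability,*
$$\frac Un\longrightarrow\frac1{s-1}\int_\varepsilon^1\frac{dp}{\psi_s(p)}.$$
*As $\varepsilon\to0$, this limit equals $\exp((\kappa_s+o(1))\varepsilon^{-s/2})$.*

*(b) For $R=R(n)$, we have $T_R/n\to0$ in probability if and only if $R/\ln n\to0$. We have $T_R/n\to1/(s-1)$ in probability if and only if $R/\ln n\to\infty$.*

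*(c) Let $0<\zeta<1$, let $\mu$ be a sufficiently large constant, and let $R=\lceil\mu\ln n\rceil$. Then w.h.p.*
$$T_R=\frac n{s-1}\Bigl(1-(1\pm\zeta)\Bigl(\frac{\kappa_s}{\ln\mu}\Bigr)^{2/s}\Bigr).$$

*Proof.* By Lemma VI.2 and Theorem IV.4, w.h.p. $\phi(G_t)=\psi_s(p_t)+o(1)$, uniformly while $p_t$ exceeds any fixed positive number.

Given the graphs, $U$ is then a sum of independent geometric variables with bounded variances. Chebyshev's inequality gives the limit in (a), and Theorem V.2 gives its asymptotics.

Now let $R=\lceil\mu\ln n\rceil$ for a fixed $\mu>0$, and fix $p\in(0,1)$. All $R$ attempts on $G_t$ fail with probability $(1-\psi_s(p_t)+o(1))^R$. This has two consequences.

- Suppose $\psi_s>1-e^{-1/\mu}$ on $[p,1]$. Each partition above density $p$ is then abandoned with probability at most $n^{-1-\Omega(1)}$. So w.h.p. the algorithm reaches density $p$.

- Suppose $\psi_s(p)<1-e^{-1/\mu}$. By continuity, each of $\Omega(n)$ partitions just above density $p$ is abandoned with probability at least $n^{-1+\Omega(1)}$. So w.h.p. the algorithm stops before density $p$.

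The function $\psi_s$ is continuous and lies strictly between 0 and 1 on $(0,1)$. Its limits at the two ends are 0 and 1. Hence, for fixed $\mu$, each of the two cases applies to some $p\in(0,1)$. For fixed $p$, the first applies when $\mu$ is large and the second when $\mu$ is small. Since $T_R$ is monotone in $R$, this proves (b).

For (c), apply the two cases with $p=(1+\zeta/2)(\kappa_s/\ln\mu)^{2/s}$ and $p=(1-\zeta/2)(\kappa_s/\ln\mu)^{2/s}$, respectively. Their hypotheses hold for large $\mu$ by Theorem V.2. ∎

Attempts are also a fair measure of running time. Suppose each step tests $s$-sets in random order without repetition, which also detects failure. On the graphs of Lemma VI.2, a step at size $j$ takes $O(1)+j^s\Pr(\text{not }\mathcal G_j)=O(1)$ tests in expectation. So an attempt takes $O(n)$ tests in expectation.

## VII. Related Work

The algorithm and the gap are due to Jeon et al. [1]. We take the gap as the objective and do not rely on their privacy analysis. Schedules that attain the upper bound exist for all large admissible $n$ [12]. Our results concern what the greedy process finds.

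The closest analysis is by Schmand, Schröder and Vargas Koch [2]. They show that choosing complete partitions arbitrarily always gives $\lfloor n/(s(s-1))\rfloor$ rounds, and that this bound is tight. Theorem VI.3 shows that random choices with restarts recover the missing factor $s$, and it determines the cost.

Nibble methods decompose nearly regular hypergraphs with small codegrees into matchings that are mostly near-perfect [13]. Bennett and Bohman [3] bound the number of vertices left by random greedy hypergraph matching. Bohman, Frieze and Lubetzky [4] determine the exponent of the leftover for triangle removal. These results describe the typical leftover, while Theorem IV.4 gives the probability that nothing is left.

Greedy matching in binomial random graphs was studied by Tinhofer [14]. For $s=2$ in that model, the possible groups are present independently, and the success probability is an elementary calculation. Theorem IV.4 covers deterministic host graphs, and Lemma V.1 handles the dependence between overlapping cliques.

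## VIII. Conclusion

We have analyzed the randomized group construction of [1] for every fixed group size. Without restarts its gap has order $\sqrt n$. The gap becomes linear at order $\ln n$ attempts per partition and is asymptotically optimal beyond that. The cost of approaching the optimum is governed by a single function $\psi_s$, whose logarithmic asymptotics we have determined.

Our sharp trade-off takes $n\to\infty$ before $\varepsilon\to0$ or $\mu\to\infty$. We have not proved that it extends to polynomially many attempts per partition, where it would predict a relative loss of order $(\ln n)^{-2/s}$.
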